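# Extragradient methods for equilibrium problems and a family of nonexpansive mappings without a common solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid extragradient methods for a pseudomonotone Lipschitz-type equilibrium problem and a family of nonexpansive mappings in a Hilbert space converge strongly when the two problems have a common solution. For bounded feasible sets we remove this assumption and ask only that the common fixed point set $F$ be nonempty. Our scheme converges strongly to the nearest common solution if there is one. Otherwise it converges strongly to the nearest solution of the equilibrium problem on a convex set that contains $F$ and consists of common $\varepsilon$-fixed points, where $\varepsilon>0$ is prescribed. No error bound is needed. For bifunctions bounded below, an approximate solution on $F$ costs polynomially many evaluations, independently of the dimension. If the bifunction is monotone, or weakly upper semicontinuous in its first argument, a variant generates a sequence whose weak cluster points solve the problem on $F$ exactly, with a subsequence converging strongly to the nearest solution. We also prove that no deterministic method that only evaluates the mappings converges to an exact solution on $F$ for all data, even in $\mathbb R^3$.

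**MSC:** 47H09; 47J25; 65K15; 90C33

**Keywords:** equilibrium problems; nonexpansive mappings; pseudomonotone; extragradient method; inconsistent problems; hierarchical problems

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. We write $\Pr_K$ for the metric projection onto a closed convex set $K$ and $B[x,R]$ for a closed ball. A bifunction $f:C\times C\to\mathbb R$ is *monotone* if
$$f(x,y)+f(y,x)\le0\quad\forall x,y\in C;$$
*pseudomonotone* if
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le0\quad\forall x,y\in C;$$
and *Lipschitz-type continuous* [1] with constants $c_1,c_2>0$ if
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2\quad\forall x,y,z\in C.$$
For $K\subseteq C$, the equilibrium problem on $K$ has the solution set
$$\mathrm{Sol}(f,K)=\{x\in K:f(x,y)\ge0\ \ \forall y\in K\}.$$

Let $T_i:C\to\mathcal H$, $i\in\Gamma$, be an arbitrary family of *nonexpansive* mappings, that is, $\|T_ix-T_iy\|\le\|x-y\|$ on $C$. Put
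$$F=\bigcap_{i\in\Gamma}\mathrm{Fix}(T_i),\qquad r(x)=\sup_{i\in\Gamma}\|x-T_ix\|.$$
We always assume $F\ne\emptyset$. Then $F$ is closed and convex, and the residual $r$ is finite and $2$-Lipschitz. The common solution problem is
$$\text{find }x^*\in\Omega:=F\cap\mathrm{Sol}(f,C).\tag{1.1}$$
We refer to the following conditions:

- (A₁) $f$ is pseudomonotone and $f(x,x)=0$ for $x\in C$;
- (A₂) $f$ is Lipschitz-type continuous with constants $c_1,c_2$;
- (A₃) $f(\cdot,y)$ is upper semicontinuous for each $y\in C$;
- (A₄) $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$;
- (A₅) $\Omega\neq\emptyset$.

Step sizes will satisfy $\lambda_n\in[a,b]\subset(0,1/L)$, where $L=\max\{2c_1,2c_2\}$.

Thanh [2] combined the extragradient method of [3, 4] with the shrinking projection method of [5, 6]. His scheme has the form
$$\begin{cases}
y^n=\operatorname{argmin}\{\lambda_nf(x^n,v)+\frac12\|v-x^n\|^2:v\in C\},\\
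z^n=\operatorname{argmin}\{\lambda_nf(y^n,v)+\frac12\|v-x^n\|^2:v\in C\},\\
y^{n,i}=(1-\alpha_{n,i})z^n+\alpha_{n,i}T_iz^n,\\
x^{n+1}=\Pr_{C_{n+1}\cap D_{n+1}}x^0,
\end{cases}$$
where each of $C_n,D_n$ is cut by one further half-space for every $i$. He proved strong convergence to $\Pr_\Omega x^0$ for self-mappings under (A₁)–(A₅), with $f$ upper semicontinuous and $f(x,\cdot)$ subdifferentiable [2, Theorem 2.1]. Related results replace (A₂) by a line search and admit wider classes of mappings [7, 8], treat several bifunctions [9], or treat countable systems in Banach spaces [10]. All of them assume a common solution.

This assumption is restrictive. For $f(x,y)=\langle c,y-x\rangle$, it says that some minimizer of $\langle c,\cdot\rangle$ on $C$ already satisfies all the fixed point constraints. When it fails, the natural problem is
$$\text{find }x^*\in S:=\mathrm{Sol}(f,F).\tag{1.2}$$
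We have $\Omega\subseteq S$, and $S\neq\emptyset$ under (A₁)–(A₄) whenever $C$ is bounded.

Problem (1.2) is well understood for strongly monotone variational inequalities, through Yamada's hybrid steepest descent method [11] and outer approximation methods [12]. Without strong monotonicity, convergence theorems use other hypotheses. Yamada and Ogura [13] treat paramonotone operators in finite dimensions. Iiduka and Yamada [14] and Moudafi [15] impose conditions on the generated sequence. For monotone problems, Lu, Xu and Yin [16] use an error bound for the fixed point set, and Attouch, Czarnecki and Peypouquet [17] tie the penalty parameters to the geometry of the constraint.

Pseudomonotone problems present two further difficulties. Adding a penalty or a regularizing term may destroy pseudomonotonicity. Moreover, a point $p\in S$ is known to satisfy $f(y,p)\le0$ only for $y\in F$. A computed point $y^n$ is generally outside $F$, and may be far from $F$ although $r(y^n)$ is small. An extragradient cut can therefore remove all of $S$.

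In this paper we approximate $F$ from outside by cuts that *never remove an earlier iterate*. The whole run is then an exact run of the hybrid extragradient method on one convex set $K^*\supseteq F$, on which $r\le\varepsilon$. For bounded $C$, this gives a strong convergence theorem without (A₅), with dimension-free estimates (Theorem 2.1). If $f$ is monotone or weakly upper semicontinuous in its first argument, letting $\varepsilon\to0$ recovers $\Pr_Sx^0$ as the strong limit of a subsequence (Theorem 2.2).

Theorem 2.3 shows that no deterministic method based on evaluations can dispense with both the tolerance $\varepsilon$ and the subsequence. The closest negative result known to us [18] concerns the accuracy attainable in a fixed number of steps of zero-respecting methods for bilevel minimization. Ours concerns convergence itself.

We shall use four lemmas, all essentially known. Call $\varphi:C\to(-\infty,+\infty]$ *admissible* if it is lower semicontinuous and $\varphi-\frac12\|\cdot\|^2$ is convex.

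**Lemma 1.1** (see [19]) *If an admissible $\varphi$ is finite at some point of a closed convex set $K\subseteq C$, then it has a unique minimizer $\bar v$ on $K$, and*
$$\varphi(v)\ge\varphi(\bar v)+\tfrac12\|v-\bar v\|^2\quad\forall v\in K.$$
*In particular, $\|v-\Pr_Kx\|^2\le\|v-x\|^2-\|\Pr_Kx-x\|^2$ for $v\in K$ and $x\in\mathcal H$.*

**Lemma 1.2** (cf. [20]) *Assume* (A₁), (A₃), (A₄), *and let $K\subseteq C$ be nonempty, closed and convex. Then*
$$\mathrm{Sol}(f,K)=\{p\in K:f(y,p)\le0\ \ \forall y\in K\}.$$
*This set is closed and convex, and it is nonempty if $K$ is bounded.*

*Proof* The inclusion $\subseteq$ is (A₁). Let $p$ belong to the right-hand side, let $y\in K$, and put $y_t=p+t(y-p)$ for $0<t<1$. Then $0=f(y_t,y_t)\le tf(y_t,y)$ by (A₄), so (A₃) gives $f(p,y)\ge0$.

The sets $N(y)=\{p\in K:f(y,p)\le0\}$ are closed and convex. If $p\in\operatorname{conv}\{y_1,\dots,y_m\}$, then $f(p,y_j)\ge f(p,p)=0$ for some $j$, so $p\in N(y_j)$. For bounded $K$ these sets are weakly compact, and by Fan's lemma [21] compact sets with this covering property have a common point. □

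**Lemma 1.3** (cf. [3, 4]) *Assume* (A₁), (A₂), (A₄). *Let $K\subseteq C$ be closed and convex, $x\in K$, $\lambda\in[a,b]$ and $\mu=bL<1$. Let $y$ minimize $\lambda f(x,\cdot)+\frac12\|\cdot-x\|^2$ on $K$, and let $z$ minimize $\lambda f(y,\cdot)+\frac12\|\cdot-x\|^2$ on $K$. Then, for all $v\in K$,*
$$\|z-v\|^2\le\|x-v\|^2+2\lambda f(y,v),\tag{1.3}$$
$$f(y,v)\ge-\frac{\|x-z\|\,\|x-v\|}{a},\qquad\|x-y\|\le\frac{\|x-z\|}{1-\sqrt\mu}.\tag{1.4}$$

*Proof* Lemma 1.1 gives
$$2\lambda f(x,z)+\|z-x\|^2\ge2\lambda f(x,y)+\|y-x\|^2+\|z-y\|^2,$$
$$2\lambda f(y,v)+\|v-x\|^2\ge2\lambda f(y,z)+\|z-x\|^2+\|v-z\|^2.$$
Adding these and using (A₂), we obtain
$$\|z-v\|^2\le\|x-v\|^2-(1-\mu)\big(\|x-y\|^2+\|y-z\|^2\big)+2\lambda f(y,v).$$
This implies (1.3). With $v=y$ it gives $\|y-z\|^2\le\mu\|x-y\|^2$, and hence the second inequality in (1.4). The first follows from (1.3), because $\|z-v\|^2-\|x-v\|^2\ge-2\|x-z\|\|x-v\|$. □

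**Lemma 1.4** (cf. [22]) *Let $C\subseteq B[x^0,R]$.*

(i) *For $\delta>0$, we have $r^2\le2R\delta+\delta^2$ on $\overline{\operatorname{conv}}\{w\in C:r(w)\le\delta\}$.*

(ii) *If $w^k\in C$, $w^k\rightharpoonup w$ and $r(w^k)\to0$, then $w\in F$.*

*Proof* Let $w=\sum t_jw_j$ be a convex combination of points with $r(w_j)\le\delta$. For every $u\in\mathcal H$,
$$\|u-w\|^2=\sum t_j\|u-w_j\|^2-\sum t_j\|w-w_j\|^2.$$
Taking $u=x^0$ shows that $\sum t_j\|w-w_j\|^2\le R^2$, so $\sum t_j\|w-w_j\|\le R$. Taking $u=T_iw$ and using $\|T_iw-w_j\|\le\|w-w_j\|+\delta$ gives $\|T_iw-w\|^2\le2R\delta+\delta^2$. Continuity of $r$ yields (i). In (ii), $w$ belongs to the weakly closed set in (i) for every $\delta>0$. □

## 2 Convergence theorems

An *evaluation* of the family at $w\in C$ provides a point $\hat Tw=T_iw$, where $i$ is any index with $\|w-T_iw\|\ge r(w)/2$. Put
$$H_w=\{v\in\mathcal H:\|\hat Tw-v\|\le\|w-v\|\}.$$
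This is a closed half-space or the whole space, and
$$F\subseteq H_w,\qquad\|v-w\|\ge\tfrac12\|w-\hat Tw\|\ge\tfrac14r(w)\quad\forall v\in H_w.\tag{2.1}$$

Fix $x^0\in\mathcal H$. When $C$ is bounded, choose $R,\varepsilon,\delta$ and $\eta_n$ with
$$C\subseteq B[x^0,R],\quad0<\varepsilon\le R,\quad\delta=\frac{\varepsilon^2}{12R},\quad\eta_n>0,\quad\sum_{n\ge1}\eta_n\le\frac{\varepsilon}{12}.\tag{2.2}$$

The following procedure takes the place of minimization over $F$. It updates a closed convex set $K$ and a finite set $P$, both of which are kept from one call to the next.

**Procedure** $\mathrm{MIN}(\varphi,\eta)$, for admissible $\varphi$ and $\eta>0$.

- **(M1)** Compute $\bar v=\operatorname{argmin}_K\varphi$. Put $Q=C$ and
$$W=\{w\in C:\operatorname{dist}(\bar v,\operatorname{conv}(P\cup\{w\}))\le\eta\}.$$
- **(M2)** While $W\cap Q\ne\emptyset$, evaluate the family at $w=\Pr_{W\cap Q}x^0$. If $\|w-\hat Tw\|\le\delta/2$, add $\bar v$ to $P$, return $\bar v$ and end the call. Otherwise replace $Q$ by $Q\cap H_w$.
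- **(M3)** Let $v'$ be the projection of $\bar v$ onto $\overline{\operatorname{conv}}(P\cup Q)$. Replace $K$ by $\{v\in K:\langle\bar v-v',v-v'\rangle\le0\}$ and go to (M1).

We show below that $W$ is convex, so all these subproblems are convex. Let $\iota_D$ be the function equal to $0$ on $D$ and to $+\infty$ elsewhere. Our main result is the following.

**Theorem 2.1** *Assume* (A₁)–(A₄) *and $F\ne\emptyset$, and suppose that* (A₅) *holds or $C$ is bounded. Starting from $C_1=C$, compute*
$$\begin{cases}
x^n=\Pr_{C_n}x^0,\\
y^n=\operatorname{argmin}\{\lambda_nf(x^n,v)+\frac12\|v-x^n\|^2:v\in C\},\\
z^n=\operatorname{argmin}\{\lambda_nf(y^n,v)+\frac12\|v-x^n\|^2:v\in C\},\\
C_{n+1}=\{v\in C_n\cap H_{x^n}:\|z^n-v\|\le\|x^n-v\|\}.
\end{cases}\tag{2.3}$$
*If some $C_{n+1}$ is empty, switch to the following scheme, with parameters* (2.2), *starting from $n=1$, $K=C$, $P=\emptyset$ and $D_1=\mathcal H$:*
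$$\begin{cases}
x^n=\mathrm{MIN}\big(\frac12\|\cdot-x^0\|^2+\iota_{D_n},\ \eta_n\big),\\
y^n=\mathrm{MIN}\big(\lambda_nf(x^n,\cdot)+\frac12\|\cdot-x^n\|^2,\ \eta_n\big),\\
z^n=\mathrm{MIN}\big(\lambda_nf(y^n,\cdot)+\frac12\|\cdot-x^n\|^2,\ \eta_n\big),\\
D_{n+1}=\{v\in D_n:\|z^n-v\|^2\le\|x^n-v\|^2+R^2/n^2\}.
\end{cases}\tag{2.4}$$
*Then $\{x^n\}$, $\{y^n\}$, $\{z^n\}$ have a common strong limit $q$, and $f(q,v)\ge0$ for all $v\in F$. More precisely:*

(i) *No switch occurs if and only if* (A₅) *holds. In that case $q=\Pr_\Omega x^0$.*

(ii) *For bounded $C$, scheme* (2.4) *is well defined whether or not* (A₅) *holds. There is a closed convex set $K^*$ with*
$$F\subseteq K^*\subseteq\{x\in C:r(x)\le\varepsilon\}$$
*such that the three sequences of* (2.4) *lie in $K^*$ and converge strongly to $\Pr_{\mathrm{Sol}(f,K^*)}x^0$.*

(iii) *In* (2.4), *if $n$ minimizes $\|x^n-z^n\|$ over $1\le n\le N$, then*
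$$\|x^n-z^n\|\le\frac{4R}{\sqrt N},\qquad f(y^n,v)\ge-\frac{8R^2}{a\sqrt N}\quad\forall v\in K^*.\tag{2.5}$$
*If moreover $f\ge-M$ on $C\times C$ and $\eta_1=\dots=\eta_N=\varepsilon/(24N)$, then the first $N$ iterations of* (2.4) *use at most $c\,(R^2+bM)R^4N^3\varepsilon^{-6}$ evaluations, where $c$ is an absolute constant.*

Part (i) retains the conclusion of [2, Theorem 2.1], and its proof is the usual one. The new content is in (ii) and (iii). We do not claim that the exponents in (iii) are optimal.

*Proof* We proceed in six steps.

*Step 1. Assertion* (i) *holds.*

The sets $C_n$ are closed, convex and decreasing. By (A₁), (1.3) and (2.1), they contain $\Omega$. Under (A₅), therefore, no switch occurs and $\|x^n-x^0\|\le\operatorname{dist}(x^0,\Omega)$.

Suppose now that no switch occurs. Under either hypothesis of the theorem, $\{x^n\}$ is bounded. Lemma 1.1 gives
$$\|x^m-x^n\|^2\le\|x^m-x^0\|^2-\|x^n-x^0\|^2\quad(m\ge n),\tag{2.6}$$
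so $x^n$ converges strongly to some $q\in C$. Since $x^{n+1}\in C_{n+1}$,
$$r(x^n)\le4\|x^{n+1}-x^n\|,\qquad\|x^n-z^n\|\le2\|x^{n+1}-x^n\|.$$
Hence $q\in F$ and $z^n\to q$. By (1.4) and (A₃), $y^n\to q$ and $f(q,v)\ge\limsup f(y^n,v)\ge0$ for all $v\in C$. Thus $q\in\Omega$, so (A₅) holds. The bound on $\|x^n-x^0\|$ gives $q=\Pr_\Omega x^0$.

From now on $C$ is bounded and we study (2.4). Write $K_P=\overline{\operatorname{conv}}(F\cup P)$.

*Step 2. Suppose that, at the start of a call, $K_P\subseteq K$ and $\varphi(\tilde v)<\infty$ for some $\tilde v\in K_P$. Then the call terminates and preserves the inclusion $K_P\subseteq K$. It uses at most*
$$\Big(1+\frac{2(\varphi(\tilde v)-\min_C\varphi)}{\eta^2}\Big)\Big(1+\frac{16R^2}{\delta^2}\Big)\tag{2.7}$$
*evaluations.*

The distance in the definition of $W$ is $1$-Lipschitz in $w$, so $W$ is closed. We check that it is convex. If $P=\emptyset$, then $W=C\cap B[\bar v,\eta]$. If $\operatorname{conv}P$ meets $B[\bar v,\eta]$, then $W=C$. In the remaining case, let $w_1,w_2\in W$ and choose
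$$b_j=s_jw_j+(1-s_j)p_j\in B[\bar v,\eta],\qquad p_j\in\operatorname{conv}P,\quad0<s_j\le1.$$
For a convex combination $w=t_1w_1+t_2w_2$, put $s=(t_1/s_1+t_2/s_2)^{-1}\in(0,1]$. The convex combination $(st_1/s_1)b_1+(st_2/s_2)b_2$ lies in $B[\bar v,\eta]$ and equals $sw+(1-s)p$ for some $p\in\operatorname{conv}P$. Hence $w\in W$.

By (2.1), consecutive points $w,w^+$ in (M2) satisfy $\|w^+-w\|>\delta/4$. Lemma 1.1 then gives
$$\|w^+-x^0\|^2\ge\|w-x^0\|^2+\delta^2/16.$$
Thus one execution of (M2) uses at most $1+16R^2/\delta^2$ evaluations.

Suppose that (M3) is reached. The set $Q$ is convex and contains $F$, so
$$\operatorname{conv}(P\cup Q)=\bigcup_{w\in Q}\operatorname{conv}(P\cup\{w\}).$$
Since $W\cap Q=\emptyset$, it follows that $\|\bar v-v'\|\ge\eta$. The new half-space contains $P\cup Q$, hence $K_P$, and its distance from $\bar v$ is at least $\eta$. By Lemma 1.1, (M3) raises $\min_K\varphi$ by at least $\eta^2/2$. This minimum never exceeds $\varphi(\tilde v)$, which proves termination and (2.7). The returned point belongs to $K$, so adding it to $P$ preserves $K_P\subseteq K$.

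*Step 3. Scheme* (2.4) *is well defined, and each returned point minimizes its objective on*
$$K^*=\overline{\operatorname{conv}}\big(F\cup\{x^n,y^n,z^n:n\ge1\}\big).$$

Initially $K_P=F\subseteq K$. Suppose that iterations $1,\dots,n-1$ have been completed and that $K_P\subseteq K$. Each point returned so far belongs to $K_P$. It minimized its objective on an earlier set $K$, which contains the current $K$ and hence $K_P$. It therefore minimizes that objective on $K_P$.

Consequently, Lemma 1.3 applies on the single set $K_P$ to all the triples $(x^m,y^m,z^m)$ with $m<n$. Together with Lemma 1.2, it gives
$$\emptyset\ne\mathrm{Sol}(f,K_P)\subseteq D_n.$$
So the objective defining $x^n$ is finite at a point of $K_P$. The other two objectives are finite on $C$. By Step 2, iteration $n$ can be completed and preserves $K_P\subseteq K$.

Each set $K$ that occurs contains $F$ and all earlier returned points. It also contains all later ones, because these sets decrease. Hence it contains $K^*$. Since each returned point lies in $K^*$, the claim follows.

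*Step 4. We have $r\le\varepsilon$ on $K^*$.*

Let $G=\overline{\operatorname{conv}}\{w\in C:r(w)\le\delta\}$. Then $F\subseteq G\subseteq C$, and Lemma 1.4 gives $r\le\sqrt{3R\delta}=\varepsilon/2$ on $G$.

When a call returns $\bar v$, its last point $w$ satisfies $w\in W$ and $r(w)\le\delta$, so $w\in G$. As $\operatorname{dist}(\cdot,G)$ is convex and $1$-Lipschitz,
$$\operatorname{dist}(\bar v,G)\le\eta+\max_{p\in P}\operatorname{dist}(p,G).$$
Here $P$ is the set before the call, and an empty maximum is $0$. By induction, every returned point is within $3\sum\eta_n\le\varepsilon/4$ of $G$. By convexity and continuity, so is every point of $K^*$. Since $r$ is $2$-Lipschitz, the claim follows.

*Step 5. The three sequences converge strongly to $\Pr_{\mathrm{Sol}(f,K^*)}x^0$.*

By Step 3, $x^n=\Pr_{K^*\cap D_n}x^0$, and Lemma 1.3 applies on $K^*$ at every iteration. In particular, $\emptyset\neq\mathrm{Sol}(f,K^*)\subseteq K^*\cap D_n$ for all $n$.

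Inequality (2.6) holds again. Thus $x^n\to q\in K^*$ and $\sum\|x^{n+1}-x^n\|^2\le R^2$. From $x^{n+1}\in D_{n+1}$ we obtain
$$\|x^n-z^n\|\le2\|x^{n+1}-x^n\|+R/n.$$
Minkowski's inequality yields
$$\sum_{n\ge1}\|x^n-z^n\|^2\le\big(2+\pi/\sqrt6\big)^2R^2\le16R^2.\tag{2.8}$$
By (1.4), both $z^n$ and $y^n$ converge to $q$, and (A₃) gives $q\in\mathrm{Sol}(f,K^*)$. Finally, $\|x^n-x^0\|\le\operatorname{dist}(x^0,\mathrm{Sol}(f,K^*))$ for all $n$, so $q$ is the asserted projection. This proves (ii).

*Step 6. Assertion* (iii) *holds.*

Estimate (2.5) follows from (2.8), (1.4) and $\operatorname{diam}C\le2R$.

Let $f\ge-M$. In the three calls of iteration $n$, take for $\tilde v$ a point of $K_P\cap D_n$, the point $x^n$, and the point $y^n$, respectively. In each case $\varphi(\tilde v)\le2R^2$ and $\min_C\varphi\ge-bM$. Since $\eta_n,\delta\le R$, (2.7) bounds the number of evaluations in this iteration by
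$$3\cdot\frac{5(R^2+bM)}{\eta_n^2}\cdot\frac{17R^2}{\delta^2}.$$
Substituting $\eta_n$ and $\delta$ and summing over $n\le N$ gives the stated bound. □

We next let the tolerance tend to zero in order to solve (1.2) exactly. To identify weak limits, we use the condition

- (A₆) $f$ is monotone, or $f(\cdot,y)$ is weakly sequentially upper semicontinuous for each $y\in C$.

In finite dimensions, (A₆) follows from (A₃). For bounded $C$, put
$$p=\Pr\nolimits_Sx^0,\qquad\omega(t)=\sup\{f(y,p):y\in C,\ r(y)\le t\}\in[0,+\infty].$$
The function $\omega$ appears only in the analysis.

**Theorem 2.2** *Assume* (A₁)–(A₄), (A₆), *$F\neq\emptyset$ and $C\subseteq B[x^0,R]$. Let $\{\varepsilon_j\}\subset(0,R]$ decrease to $0$. Build a list $u^1,u^2,\dots$ of labelled points by doing the following for $j=1,2,\dots$.*

- *Run $j$ iterations of* (2.4) *from the beginning, with $\varepsilon=\varepsilon_j$ in* (2.2).
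- *For $k=1,\dots,j$, let $v^{j,k}$ be an iterate $x^n$ of this run that minimizes $\|x^n-z^n\|$ over $n\le k$.*
- *Append $v^{j,k}$ with label $k$ if $k=j$, or if $k<j$ and $\|v^{j,k}-x^0\|\le\|u-x^0\|-R/k$, where $u$ is the latest entry with label $k$.*

*Then:*

(i) *$r(u^m)\to0$, and every weak cluster point of $\{u^m\}$ belongs to $S$. In finite dimensions, $\operatorname{dist}(u^m,S)\to0$.*

(ii) *$\liminf\|u^m-x^0\|=\|p-x^0\|$, and every subsequence realizing this lower limit converges strongly to $p$.*

(iii) *$\omega(t)\to0$ as $t\downarrow0$. If $k^2\omega(\varepsilon_k)\to0$, then the whole sequence converges strongly to $p$.*

*Proof* Put $d=\|p-x^0\|$.

*Step 1. Assertion* (i) *holds.*

Each label $k$ occurs at least once and at most $k+1$ times. Hence the label $k_m$ of $u^m$ tends to infinity. Since $u^m$ comes from a run $j\ge k_m$, Theorem 2.1 gives $r(u^m)\le\varepsilon_{k_m}\to0$.

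Let $\hat y^m$ be the point $y^n$ associated with the iterate $u^m$. By (2.5) and (1.4),
$$\|u^m-\hat y^m\|\to0,\qquad\liminf_mf(\hat y^m,v)\ge0\quad\forall v\in F.$$
Let $u$ be a weak cluster point of $\{u^m\}$, and hence of $\{\hat y^m\}$. Lemma 1.4 gives $u\in F$. In the weakly upper semicontinuous case, $f(u,v)\ge0$ for all $v\in F$.

In the monotone case, $\limsup f(v,\hat y^m)\le0$. By (A₄), $f(v,\cdot)$ is weakly lower semicontinuous, so $f(v,u)\le0$ for all $v\in F$. Lemma 1.2 gives $u\in S$. The finite-dimensional statement follows by compactness.

*Step 2. We have $\omega(t)\to0$ as $t\downarrow0$.*

Otherwise there are $\beta>0$ and $w^k\in C$ with $r(w^k)\to0$ and $f(w^k,p)\ge\beta$. We may assume $w^k\rightharpoonup w\in F$. Under the two alternatives in (A₆) we obtain, respectively,
$$\limsup f(w^k,p)\le-\liminf f(p,w^k)\le-f(p,w)\le0$$
and
$$\limsup f(w^k,p)\le f(w,p)\le0.$$
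Each is a contradiction.

*Step 3. Assertions* (ii) *and* (iii) *hold.*

By (i) and weak lower semicontinuity of the norm, $\liminf\|u^m-x^0\|\ge d$. Consider a subsequence along which $\limsup\|u^m-x^0\|\le d$. Its only possible weak cluster point is $p$, and its distances from $x^0$ tend to $d$. It therefore converges strongly to $p$.

Suppose that $j\ge k$ and
$$2b\,\omega(\varepsilon_j)\le R^2/k^2.\tag{2.9}$$
In run $j$ we have $p\in F\subseteq K^*$ and $r(y^n)\le\varepsilon_j$. By (1.3),
$$\|z^n-p\|^2\le\|x^n-p\|^2+2b\,\omega(\varepsilon_j)\le\|x^n-p\|^2+R^2/n^2\quad(n\le k).$$
Thus $p\in K^*\cap D_n$ for $n\le k$, and consequently $\|v^{j,k}-x^0\|\le d$.

For fixed $k$, Step 2 shows that (2.9) holds for all large $j$. The final entry $u$ with label $k$ therefore satisfies $\|u-x^0\|<d+R/k$, since otherwise another entry would be appended. These final entries form a subsequence along which $\limsup\|u^m-x^0\|\le d$. This proves (ii).

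If $k^2\omega(\varepsilon_k)\to0$, then (2.9) holds for all large $k$ and all $j\ge k$, because $\omega$ is nondecreasing. Hence $\|u^m-x^0\|\le d$ for all large $m$, which proves (iii). □

**Remark 2.1** The condition in (iii) plays the role of the geometric conditions in [16, 17]. For each problem covered by the theorem, it holds once $\varepsilon_k$ decreases fast enough. The single choice $\varepsilon_k=Re^{-k}$ works whenever $\omega(t)=O(t^\alpha)$ for some unknown $\alpha>0$. Since $f(\Pr_Fy,p)\le0$, this includes the case where $f(\cdot,p)$ is Hölder continuous and $\operatorname{dist}(y,F)\le\kappa\,r(y)^\theta$ on $C$ for some $\kappa,\theta>0$.

**Remark 2.2** Theorem 2.2 also applies to unbounded $C$ if $S\ne\emptyset$ and a number $R>\operatorname{dist}(x^0,S)$ is known. Replace $C$ by $C\cap B$, where $B=B[x^0,R]$. If $q\in\mathrm{Sol}(f,F\cap B)$, then $f(q,p)=0$ by (A₁). So $p$, an interior point of $B$, minimizes the convex function $f(q,\cdot)$ on $F\cap B$, and hence on $F$. Therefore $\mathrm{Sol}(f,F\cap B)=S\cap B$, and the nearest solution is unchanged.

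It remains to show that one cannot take $\varepsilon=0$ in Theorem 2.1, or obtain convergence of the whole sequence unconditionally in Theorem 2.2, even by changing the method.

Fix $\mathcal H$, $C$, $f$ and $x^0$, and let the family consist of one unknown mapping $T$. A *deterministic method* is any rule that, at step $n$, produces an approximation $u^n\in\mathcal H$ and a query $w^n\in C$ from the answers $Tw^1,\dots,Tw^{n-1}$. After repeating iterates or queries if necessary, every deterministic scheme using finitely many evaluations per iteration has this form. The proof below uses a resisting oracle in the sense of Nemirovsky and Yudin [23].

**Theorem 2.3** *Let $X=\mathbb R$ or $X=\ell^2$, with closed unit ball $B_X$. Write the points of $\mathcal H=\mathbb R\times\mathbb R\times X$ as $x=(s(x),t(x),\xi(x))$, and put*
$$C=[-1,1]^2\times B_X,\qquad f(x,y)=t(y)-t(x).$$
*Then* (A₁)–(A₄) *and* (A₆) *hold. For every deterministic method there is a nonexpansive $T:C\to C$, with $F\ne\emptyset$ and $S\neq\emptyset$, such that:*

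(i) *if $X=\mathbb R$, then $\{u^n\}$ does not converge to a point of $S$;*

(ii) *if $X=\ell^2$, then $S$ is a singleton $\{p\}$ and $\limsup\|u^n-p\|\ge\frac12$.*

*Proof* The conditions on $f$ are immediate. We construct $T$ in three steps.

*Step 1. Choice of nested sets and tests.*

For $X=\mathbb R$ and $k\ge1$, let
$$E_k=\{(t,\xi)\in[-1,1]^2:t\ge-3^{-k}(2+(-1)^k\xi)\}.$$
Say that $u$ *passes test $k$* if $(-1)^k\xi(u)>\frac12$. The lower boundary of $E_k$ lies between $-3^{1-k}$ and $-3^{-k}$, so these sets decrease. The coordinate $t$ has a unique minimizer on $E_k$, at which $\xi=(-1)^k$.

For $X=\ell^2$, with standard basis $\{e_j\}$, let
$$E_k=\Big\{\sum_{j\ge k}\alpha_j(-1/j,e_j):\alpha_j\ge0,\ \sum_{j\ge k}\alpha_j\le1\Big\}.$$
Say that $u$ *passes test $k$* if $\|\xi(u)\|>\frac12$. These sets decrease to $\{(0,0)\}$, and the unique minimizer of $t$ on $E_k$ is $(-1/k,e_k)$.

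In both cases the sets $E_k$ are closed and convex and contain $(0,0)$.

*Step 2. Construction of the answers and of $T$.*

Start with $I_0=[-1,1]$, $k_1=1$ and $\gamma_1=1$. When the method produces $u^n$ and $w^n$, choose a nondegenerate closed interval $I_n\subseteq I_{n-1}$, of at most half the length, with $s(w^n)\notin I_n$. Put
$$Z_n=I_n\times E_{k_n},\qquad g_n=\max_{j\le n}\gamma_j\operatorname{dist}(\cdot,Z_j)^2,$$
and give the answer
$$h^n=\operatorname{argmin}\{g_n(v)+\tfrac12\|v-w^n\|^2:v\in C\}.$$
Set $\gamma_{n+1}=\min\{\gamma_n,g_n(h^n)/12\}$. Let $k_{n+1}=k_n+1$ if $u^n$ passes test $k_n$, and $k_{n+1}=k_n$ otherwise.

We show by induction that all $\gamma_n$ are positive. Suppose that $\gamma_n>0$ and $g_n(h^n)=0$. Then $h^n\in Z_n$, so $h^n\ne w^n$. At $h^n+\tau(w^n-h^n)$, the objective defining $h^n$ is at most
$$\big(\tau^2+\tfrac12(1-\tau)^2\big)\|w^n-h^n\|^2.$$
For small $\tau>0$ this is less than its value at $h^n$, a contradiction. Hence $\gamma_{n+1}>0$.

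The function $g=\sup_ng_n$ is nonnegative, convex, lower semicontinuous and finite on $C$. Its zero set is the nonempty set $\{s^*\}\times\bigcap_nE_{k_n}$, where $\{s^*\}=\bigcap_nI_n$. Define
$$Tw=\operatorname{argmin}\{g(v)+\tfrac12\|v-w\|^2:v\in C\}.$$
This proximal mapping is nonexpansive, and its fixed points are the minimizers of $g$ on $C$ [19]. Thus
$$F=\{s^*\}\times\bigcap_nE_{k_n}.$$

Since $(\operatorname{diam}C)^2=12$, for $j>n$ we have $\gamma_j\operatorname{dist}(h^n,Z_j)^2\le g_n(h^n)$. Therefore $g(h^n)=g_n(h^n)$. As $g\ge g_n$, it follows that $Tw^n=h^n$. So the method, applied to $T$, generates exactly the sequence $\{u^n\}$ above.

*Step 3. The method fails on $T$.*

Suppose that $k_n$ is eventually equal to some $k$. Then $S$ is a singleton $\{p\}$, with $\xi(p)=(-1)^k$ for $X=\mathbb R$ and $\xi(p)=e_k$ for $X=\ell^2$. For all large $n$, the point $u^n$ fails test $k$, so $\|u^n-p\|\ge\frac12$.

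Otherwise every test is passed in turn. For $X=\mathbb R$, each of the inequalities $\xi(u^n)>\frac12$ and $\xi(u^n)<-\frac12$ holds infinitely often, so $\{u^n\}$ does not converge. For $X=\ell^2$, we have $S=F=\{(s^*,0,0)\}$, while $\|\xi(u^n)\|>\frac12$ infinitely often. This proves both assertions. □
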